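# Perfect simulation of McKean–Vlasov diffusions with bounded interaction and additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drift of a McKean–Vlasov diffusion depends on its own distribution. Simulations are therefore usually biased twice, by a finite number of particles and by a time step. For additive noise and a bounded measurable pair interaction, we give a short recursive algorithm that draws exactly from the distribution at any time $T$, in finite expected time. It uses only evaluations of the interaction and draws from the initial distribution.

On the torus we also determine the best exponential growth rate of the cost. Let $\lambda$ be the largest rate at which the equation separates initial distributions in total variation. The least expected cost, in the worst case over initial distributions, is $\exp((2\max(\lambda,0)+o(1))T)$. When $\lambda<0$ the cost is bounded in $T$, and the stationary distribution can be sampled exactly in finite expected time. This covers smooth convex interaction energies of any strength on the torus, and the noisy Kuramoto model at every coupling below its phase transition. Above the transition, exponential cost is unavoidable.

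## 1 Introduction

Many large systems, from coupled oscillators to wide neural networks under noisy training, are described in the limit by one particle that interacts with its own distribution [27]. Let $E$ be $\mathbb R^d$ or the torus $(\mathbb R/2\pi\mathbb Z)^d$, and let $\mathcal P$ be the set of probability measures on $E$. Fix a measurable $b:E\times E\to\mathbb R^d$ and $B>0$ with $|b|\le B$.

**Definition 1.** Say that $X$ is a *McKean–Vlasov diffusion* started from $\mu\in\mathcal P$ if, for a standard Brownian motion $W$,
$$dX_t=\int b(X_t,y)\,\mu_t(dy)\,dt+dW_t,\qquad X_t\sim\mu_t,\qquad \mu_0=\mu. \tag{1}$$
Write $\Phi_t\mu=\mu_t$.

Equation (1) has a weak solution that is unique in law [20], so $\Phi_{t+s}=\Phi_t\circ\Phi_s$. Our goal is an exact draw from $\Phi_T\mu$. An algorithm knows $d$ and $B$, and may evaluate $b$ and request independent draws from $\mu$. Its *cost* is the number of these queries plus the number of other operations (see Section 5).

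The difficulty is that the drift is an integral against the distribution being sampled. Huber's Fundamental Theorem of Perfect Simulation (FTPS) [16] permits this circularity. Call a recursive algorithm *locally correct* if its output has the target distribution whenever its recursive calls are answered by exact draws from their targets. The FTPS says that a locally correct algorithm that terminates almost surely for every parameter is exact.

For $w\in[0,1)$ put $\ell(w)=(2d/B^2)(-w-\log(1-w))$, and let $w(u)$, $u\ge 0$, be the inverse function. Set
$$\sigma(u)=\sqrt d\,w(u)/B,\qquad S(u)=(1-w(u))^{2d}.$$
Let $G$ denote a standard normal vector in $\mathbb R^d$, with density $\varphi$. For $|\xi|\le B$ let
$$\psi_\xi(z)=\varphi(z)\left[\frac12+\frac{|z|^2}{2d}+\frac{\xi\cdot z}{B\sqrt d}\right].$$
The bracket is at least $\frac12(1-|z|/\sqrt d)^2$ and has mean 1 under $\varphi$, so $\psi_\xi$ is a probability density.

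> **MV1**$(t)$
> 1. Draw $U$ with $\mathbb P(U>u)=S(u)$
> 2. If $U\ge t$, draw $X\sim\mu$ and return $X+\sigma(t)G$
> 3. $X\leftarrow$ **MV1**$(t-U)$
> 4. $Y\leftarrow$ **MV1**$(t-U)$
> 5. Draw $Z$ from $\psi_{b(X,Y)}$
> 6. Return $X+\sigma(U)Z$

**Theorem 1.** *Let $E$ be $\mathbb R^d$ or the torus, and let $b$ be measurable with $|b|\le B$.*

*(a) The output of **MV1**$(T)$ has distribution $\Phi_T\mu$. The expected number of calls is at most $2\exp(16\pi dB^2T)$.*

*(b) A variant is exact with expected cost $O\big(d\,(8d)^{\lceil 200B^2T\rceil}\big)$, which is polynomial in $d$ for fixed $B^2T$.*

The tree of calls grows at a rate set by the size of $b$, even if the interaction is stabilizing. At $T=\infty$ it never ends. The main result says how much of this growth is necessary.

**Definition 2.** For a signed measure $\eta$, let $\|\eta\|$ be the total mass of $|\eta|$. Let $\operatorname{Lip}(\Phi_t)$ be the Lipschitz constant of $\Phi_t$ on $\mathcal P$ in this norm. The *Lyapunov exponent* of (1) is
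$$\lambda=\lim_{t\to\infty}t^{-1}\log\operatorname{Lip}(\Phi_t)\in[-\infty,\infty).$$

**Theorem 2.** *Let $E$ be the torus, and let $b$ be bounded and measurable.*

*(a) For each $\epsilon>0$ there is an exact sampler for $\Phi_T\mu$ with expected cost at most $C_\epsilon e^{(2\max(\lambda,0)+\epsilon)T}$ for all $\mu$ and $T$.*

*(b) If $\lambda<0$, there is an exact sampler whose expected cost is bounded over all $\mu$ and $T$. The unique stationary distribution $\mu_\infty$ can also be sampled exactly at finite expected cost.*

*(c) If $\lambda>0$, there is $c>0$ such that the following holds for each $\epsilon>0$ and all large $T$. Any algorithm whose output distribution is within $e^{-\epsilon T}$ of $\Phi_T\mu$ for every $\mu$ must, for some $\mu$, request at least $ce^{2\lambda T}$ draws on average.*

The algorithms in (a) and (b) are given a suitable bound $\operatorname{Lip}(\Phi_t)\le C_0e^{\Lambda t}$ in advance. Part (c) holds even if $b$ is fully known and computation is free. It also shows that a small error tolerance does not improve the exponent.

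**Corollary 3.** *(a) On the torus, let $b(x,y)=-\nabla_xQ(x,y)$, where $Q$ is smooth and symmetric and $\iint Q\,d\eta\,d\eta\ge0$ whenever $\eta(E)=0$. Then $\lambda<0$.*

*(b) For the noisy Kuramoto model, with $d=1$ and $b(x,y)=K\sin(y-x)$ on the circle, exact sampling has cost bounded in $T$ if $0<K<1$. If $K>1$, its worst case cost is at least $ce^{(K-1)T}$ for large $T$.*

For ordinary diffusions, exact simulation was developed by Beskos and Roberts [3]. Blanchet and Zhang [5] treated multivariate elliptic equations with infinite expected cost, and Blanchet, Jin and Liu [4] obtained finite expected cost; see also [7]. In these works the drift does not depend on the unknown law.

For McKean–Vlasov equations, the available results include:

1. expansions of the particle bias [6], and bounds on it that are uniform in time [9];
2. recursive multilevel approximations [17], and approximate samplers for the stationary distribution [18];
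3. unbiased estimators of stationary expectations [1].

None of these gives exact draws. To our knowledge, no exact sampler was known for (1) in this generality.

Section 2 proves Theorem 1(a). Section 3 shows how to rebuild a recursion so that its branching depends on the stability of the equation it solves, and deduces Theorem 2. Section 4 treats the examples and Section 5 the model of computation. Theorem 1(b) is proved in the appendix.

## 2 Correctness of MV1

Binary trees of this kind go back to Wild [29] and McKean [22] for the Boltzmann equation, whose collisions are discrete. For diffusions, parametrix formulas on random grids [2] carry signed weights. Here the Gaussian kernel is narrowed and damped until the parametrix remainder is nonnegative. A related device is used for boundary value problems in [10].

Differentiating $\ell$ gives $w'=B^2(1-w)/(2dw)$, and hence
$$(\sigma^2)'=1-w,\qquad -S'/S=B^2/w. \tag{2}$$

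**Lemma 1.** *Suppose $dX_t=\beta(t,X_t)\,dt+dW_t$, where $\beta$ is measurable and $|\beta|\le B$. For bounded measurable $f$ and $t>0$,*
$$\mathbb Ef(X_t)=S(t)\,\mathbb Ef(X_0+\sigma(t)G)+\int_0^t(-S'(u))\,\mathbb E\int f(X_{t-u}+\sigma(u)z)\,\psi_{\beta(t-u,X_{t-u})}(z)\,dz\,du.$$

*Proof.* Both sides are integrals of $f$ against probability measures, so we may take $f$ smooth with bounded derivatives. Put $g(u,x)=S(u)\,\mathbb Ef(x+\sigma(u)G)$. By (2), for $u>0$,
$$\left(-\partial_u+\tfrac12\Delta+\xi\cdot\nabla\right)g=\frac{B^2}{w}g+\frac w2\Delta g+\xi\cdot\nabla g.$$
Gaussian integration by parts gives
$$\nabla g=\frac S\sigma\,\mathbb E[f(x+\sigma G)G],\qquad \Delta g=\frac S{\sigma^2}\,\mathbb E[f(x+\sigma G)(|G|^2-d)].$$
Since $\sigma=\sqrt d\,w/B$, the right side of the previous display equals
$$\frac{B^2S}{w}\,\mathbb E\left[f(x+\sigma G)\left(1+\frac{|G|^2-d}{2d}+\frac{\xi\cdot G}{B\sqrt d}\right)\right]=-S'\int f(x+\sigma z)\psi_\xi(z)\,dz.$$
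Apply Itô's formula to $g(t-s,X_s)$ for $0\le s\le t-\delta$ and take expectations. The stochastic integral has mean zero because $\nabla g$ is bounded. Now let $\delta\to0$, using $g(0,\cdot)=f$. ∎

*Proof of Theorem 1(a).* Suppose lines 3 and 4 return independent draws from $\mu_{t-U}$. The density $\psi_\xi$ is affine in $\xi$. Averaging over $Y$ therefore replaces $b(X,Y)$ in line 5 by the drift of (1). Lemma 1 now gives local correctness.

For termination, note that $w(U)$ has density $2d(1-w)^{2d-1}\le 2d$, and that $\ell(w)\ge dw^2/B^2$. With $\gamma=16\pi dB^2$,
$$\mathbb Ee^{-\gamma U}\le2d\int_0^\infty e^{-\gamma dw^2/B^2}\,dw=\frac14. \tag{3}$$
Each of the $2^n$ possible calls at level $n\ge1$ is made only if the values of $U$ at its $n$ ancestors sum to less than $T$. By Markov's inequality this has probability at most $e^{\gamma T}4^{-n}$. The expected number of calls is thus at most $2e^{\gamma T}$, and the FTPS applies. ∎

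The tree of calls is independent of the draws from $\mu$. Maximally coupling the draws in two runs therefore gives $\operatorname{Lip}(\Phi_t)\le2e^{\gamma t}$. Since Lipschitz constants are submultiplicative, the limit in Definition 2 exists, and
$$\operatorname{Lip}(\Phi_t)\ge e^{\lambda t}\qquad(t>0). \tag{4}$$

## 3 Reducing the number of recursive calls

The plan is to cross a long block of time with few recursive calls. Their results form an empirical measure, which can be reused any number of times without further recursion. We then correct the resulting bias exactly.

### 3.1 Regular maps

Fix a reference measure $\omega\in\mathcal P$ that can be sampled.

**Definition 3.** Say that $\Psi:\mathcal P\to\mathcal P$ is *regular* if $\Psi\nu$ has $\omega$-density
$$H(\nu;y)=\sum_{m\ge1}p_m\int k_m(x;y)\,\nu^{\otimes m}(dx),$$
where the following hold for some $c_0>0$, $C<\infty$ and $\theta\in(0,1)$.

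1. The $p_m$ are known probabilities that sum to 1, and $p_m\le C\theta^m$.
2. Each $k_m(x;\cdot)$ is a probability density, and $H\ge c_0$.
3. Given $x\in E^m$, one can draw from $k_m(x;\cdot)$. Given $y$ as well, one can draw an unbiased estimate of $p_mk_m(x;y)$ with absolute value at most $C\theta^m$. Both have expected cost bounded by a polynomial in $m$.

Nesting the sampler in item 3 draws from $\Psi^n\nu$ at finite expected cost for each fixed $n$. Call this the *direct method*.

**Theorem 4.** *Let $\Psi$ be regular, with $\operatorname{Lip}(\Psi^n)\le C_0e^{\Lambda n}$ for all $n$.*

*If $\Lambda>0$, then for each $\epsilon>0$ one can sample $\Psi^n\mu$ exactly at expected cost $O(e^{(2\Lambda+\epsilon)n})$.*

*If $\Lambda<0$, one can sample $\Psi^n\mu$, and also the unique fixed point of $\Psi$, exactly at expected cost $O(1)$.*

*Both bounds are uniform in $\mu$.*

For instance, take $p_2=1$ and any $k_2$ that can be evaluated and is bounded above and away from zero. The obvious recursion for the fixed point always makes two calls and never halts. Theorem 4 replaces it with one that does, provided some iterate of $\Psi$ is a contraction.

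**Lemma 2.** *On the torus, let $\omega$ be uniform and define $h$ by $S(h)=15/16$. Then $\Phi_h$ is regular.*

*Proof.* Attach independent copies of $U$ to the nodes of the infinite binary tree, and call a node *short* if $U<h$. Starting from the root, keep both children of each short node. The resulting tree is almost surely finite and contains the tree of calls of **MV1**$(h)$. It has $m$ leaves with probability
$$p_m=\frac1m\binom{2m-2}{m-1}16^{1-m}(15/16)^m\le4^{1-m}.$$

Given $m$, the shape is uniform. Given the shape, the copies of $U$ are independent and conditioned only on being short or not. All of this can be generated in time polynomial in $m$. The run requests at most $m$ initial draws. Answer them with $x_1,x_2,\dots$, and let $K_m(x;\cdot)$ be the law of the output given $m$.

To estimate its density at $y$, generate the tree and follow line 3 from the root until a call stops. Run all the line 4 calls that hang off this path. Given their results, the output is
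$$x_1+\sum_{i=0}^n\sigma(u_i)Z_i\pmod{2\pi},\qquad n<m,\quad u_0+\dots+u_n=h.$$
The $Z_i$ have joint density $R(z)\prod_i\chi_i(z_i)$, where $\chi_0=\varphi$ and $\chi_i=\psi_0$ for $i\ge1$. The factor $R$ is a product of $n$ ratios $\psi_\xi/\psi_0\le2$, computable with $n$ evaluations of $b$.

Pick $j$ with $u_j\ge h/m$, and draw $Z_i\sim\chi_i$ for $i\ne j$. Let $a\in[-\pi,\pi)^d$ be the remaining displacement needed to end at $y$. Draw $v\in\mathbb Z^d$ with probability $q(v)=3^{-d}2^{-|v|_1}$, and put $Z_j=(a+2\pi v)/\sigma(u_j)$. By a change of variables, the mean of
$$(2\pi)^d\,\sigma(u_j)^{-d}\,\chi_j(Z_j)\,R(Z)/q(v),$$
as a function of $y$, is an $\omega$-density of $K_m(x;\cdot)$. Take this mean as $k_m(x;y)$.

Gaussian tails and $\sigma\le\sqrt d/B$ give $\chi_j(Z_j)/q(v)\le C$. By (2), $\sigma(u_j)^2\ge(1-w(h))h/m$. The estimate is thus at most $C2^mm^{d/2}$, so $\theta=3/4$ works. Finally, $k_1$ is a wrapped normal density of fixed variance, and $H\ge p_1\inf k_1>0$. ∎

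### 3.2 Derivatives

In Sections 3.2–3.4, $\Psi$ is as in Theorem 4, with $\Lambda\ne0$. The series for $\Psi$ and $H$ converge for all signed measures of norm less than $1/\theta$. Both maps are therefore smooth near $\mathcal P$, and each of their derivatives is bounded on $\mathcal P$, uniformly in $y$.

Fix a block length $s\ge1$ and put $F=H\circ\Psi^{s-1}$. Thus $F(\nu;\cdot)\ge c_0$ is the density of $\Psi^s\nu$. We use the chain rule in the form
$$D^k(\Psi\circ\Gamma)(\nu)[\eta_1,\dots,\eta_k]=\sum_\Pi D^{|\Pi|}\Psi(\Gamma\nu)\Big[D^{|I|}\Gamma(\nu)[\eta_i:i\in I]\ :\ I\in\Pi\Big], \tag{5}$$
where $\Pi$ runs over the partitions of $\{1,\dots,k\}$.

Call $\eta$ *balanced* if $\eta(E)=0$. Then $\eta=\frac12\|\eta\|(\nu_+-\nu_-)$ with $\nu_\pm\in\mathcal P$, so for any smooth $\Gamma$,
$$\|D\Gamma(\nu)\eta\|\le\|\eta\|\sup_{\nu'\in\mathcal P}\|D\Gamma(\nu)(\nu'-\nu)\|. \tag{6}$$
The map $\Psi$ sends measures of mass one to measures of mass one. Hence its derivatives on $\mathcal P$ in balanced directions are balanced, as are those of its iterates.

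Bounds like the next one underlie the particle estimates of Delarue and Tse [9].

**Lemma 3.** *Let $1\le k\le4$, let $\nu\in\mathcal P$, and let $\eta_1,\dots,\eta_k$ be balanced with norm at most 2. Then $\|D^k\Psi^s(\nu)[\eta_1,\dots,\eta_k]\|$ and $|D^kF(\nu;y)[\eta_1,\dots,\eta_k]|$ are at most $C\max(e^{\Lambda s},e^{k\Lambda s})$, with $C$ independent of $s$, $\nu$ and $y$.*

*Proof.* For $\Psi^s$, use induction on $k$. The case $k=1$ follows from (6) and the Lipschitz bound.

For $k\ge2$, let $a_j=D^k\Psi^j(\nu)[\eta_1,\dots,\eta_k]$, so $a_0=0$. By (5), $a_{j+1}=D\Psi(\Psi^j\nu)a_j+R_j$, where the balanced measure $R_j$ collects the partitions with at least two blocks. Hence
$$a_s=\sum_{j<s}D\Psi^{s-1-j}(\Psi^{j+1}\nu)R_j,\qquad \|a_s\|\le C\sum_{j<s}e^{\Lambda(s-j)}\|R_j\|.$$
By induction, $\|R_j\|\le Ce^{k\Lambda j}$ if $\Lambda>0$, and $\|R_j\|\le Ce^{2\Lambda j}$ if $\Lambda<0$. Summing the geometric series gives the bound. For $F$, apply (5) with $H$ as the outer map. ∎

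**Lemma 4.** *Fix $s$ and $0\le k\le4$. Given points $y,x_1,\dots,x_k$ and access to draws from $\nu\in\mathcal P$, one can draw an unbiased estimate of $D^kF(\nu;y)[\delta_{x_1},\dots,\delta_{x_k}]$. Its absolute value and its expected cost have bounds that do not depend on $\nu$ or on the points.*

*Proof.* A *weighted draw* for a signed measure $\eta$ is a pair $(Y,V)$ with $\mathbb E[Vf(Y)]=\int f\,d\eta$ for all bounded $f$. We build weighted draws for the derivatives of $\Psi^n$ in the directions $\delta_{x_i}$, with bounded weight and bounded expected cost, by induction on $n$. The case $n=0$ is trivial.

For the step, use (5) with $\Gamma=\Psi^n$.

1. Choose $\Pi$ uniformly, put $j=|\Pi|$, and obtain independent weighted draws $(Y_I,V_I)$ for the $j$ inner derivatives.
2. Draw $m$ with probability $q_m=(1-\sqrt\theta)\theta^{(m-1)/2}$. If $m<j$, return weight zero.
3. Place the $Y_I$ in $j$ distinct uniformly chosen coordinates of $x\in E^m$. Fill the other coordinates with independent draws from $\Psi^n\nu$, using the direct method.
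4. Return a draw from $k_m(x;\cdot)$. Its weight is the number of partitions times $(p_m/q_m)\,m(m-1)\cdots(m-j+1)\prod_IV_I$.

Termwise differentiation and multilinearity show that this is a weighted draw for (5). The weight is bounded because $m^4\theta^{m/2}$ is bounded.

For $F$, take $n=s-1$, and replace the final draw and the factor $p_m$ by the estimate of $p_mk_m(x;y)$. When $k=0$, use the empty partition. ∎

### 3.3 Removing the bias of an empirical measure

Write $e_{xx'}=\delta_x-\delta_{x'}$, and define
$$LF(\nu)=\frac12\iint D^2F(\nu)[e_{xx'},e_{xx'}]\,\nu(dx)\,\nu(dx').$$
By the product rule, with $e=e_{xx'}$,
$$D^2(LF)(\nu)[\eta,\eta]=\frac12\iint D^4F[e,e,\eta,\eta]\,d\nu\,d\nu+2\iint D^3F[e,e,\eta]\,d\eta\,d\nu+\iint D^2F[e,e]\,d\eta\,d\eta.$$
So $LF$ and $L^2F$ are fixed finite linear combinations of derivatives of orders 2 to 4, in directions of the form $e_{xx'}$, averaged over independent draws from $\nu$. By Lemma 4, both have bounded unbiased estimates. Both integrate to zero in $y$, because the directions are balanced. By Lemma 3, on $\mathcal P$,
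$$|F(\nu)-F(\nu')|\le Ce^{\Lambda s},\qquad |LF|\le C\max(e^{\Lambda s},e^{2\Lambda s}),\qquad |L^2F|\le C\max(e^{\Lambda s},e^{4\Lambda s}). \tag{7}$$

Let $X_1,X_2,\dots$ be independent draws from $\nu$. Put $\hat\nu_n=\sum_{i\le n}D_i\delta_{X_i}$, where $(D_1,\dots,D_n)$ is an independent uniform point of the simplex. Given an integer $r\ge1$, draw $J$ independently with $\mathbb P(J\ge j)=r^2/j^2$ for $j\ge r$. Then $\mathbb E[J+1]\le3r$. Define
$$\hat F=F(\hat\nu_r)-\frac1rLF(\hat\nu_r)+\frac{J+1}{r^2(2J+1)}L^2F(\hat\nu_{J+1}). \tag{8}$$

On a two-point space, the operator $A_n$ in the next proof is the Goodman–Sharma operator. There, identity (9) is due to Parvanov and Popov [25], and the correction by $L/r$ is studied in [11]. The random truncation follows Rhee and Glynn [26]. Building a Bernoulli factory by correcting polynomial approximations is the approach of [23, 14, 19].

**Lemma 5.** *For every $y$, $\mathbb E\hat F(y)=F(\nu;y)$.*

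*Proof.* Substituting the series of Definition 3 into one another gives $F(\nu)=\sum_m\int f_m\,d\nu^{\otimes m}$. Let $g$ be the $(s-1)$st iterate of the generating function $z\mapsto\sum_mp_mz^m$. Then
$$\sum_m\sup|f_m|\,z^m\le C\sum_j(\theta g(z))^j,$$
which is finite for some $z>1$. So we may work term by term.

Put $A_nF=\mathbb EF(\hat\nu_n)$. We claim that for any series whose coefficients decay exponentially,
$$A_nF=A_{n+1}F+\frac{A_{n+1}LF}{n(n+1)}. \tag{9}$$
It suffices to take $F(\nu)=\int f\,d\nu^{\otimes m}$. On measures of mass one,
$$LF(\nu)=\sum_{i\ne j}\int(f_{ij}-f)\,d\nu^{\otimes m},$$
where $f_{ij}$ is $f$ with argument $j$ replaced by argument $i$. In particular, $L$ preserves exponential decay of the coefficients.

Taking $m$ draws from $\hat\nu_n$ partitions $\{1,\dots,m\}$ according to which index $i\le n$ each draw selects. By the Dirichlet moment formula, a given partition $\Pi$ with $a$ blocks has probability
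$$P_n(\Pi)=\frac{n(n-1)\cdots(n-a+1)}{n(n+1)\cdots(n+m-1)}\prod_{I\in\Pi}|I|!.$$
Thus $A_nF=\sum_\Pi P_n(\Pi)f_\Pi$, where $f_\Pi$ is the mean of $f$ when each block receives one independent draw from $\nu$.

In $A_{n+1}LF$, the term $f_{ij}$ contributes to $f_\Pi$ only if $i$ and $j$ lie in the same block $I$. Its contribution is the probability of $\Pi$ with $j$ deleted, which is $P_{n+1}(\Pi)(n+m)/|I|$. Summing over ordered pairs, the coefficient of $f_\Pi$ in $A_{n+1}LF$ is
$$P_{n+1}(\Pi)\big[(n+m)(m-a)-m(m-1)\big].$$
The bracket equals $(n+1-a)(n+m)-n(n+1)$. Also $n(n+1)P_n(\Pi)=(n+1-a)(n+m)P_{n+1}(\Pi)$. These two facts prove (9).

Now let $v_n=A_nF-A_nLF/n$. Applying (9) to both $F$ and $LF$ gives
$$v_{n+1}-v_n=\frac{A_{n+1}L^2F}{n^2(n+1)}.$$
As $n\to\infty$, the partition into singletons has probability tending to 1 for each $m$, so $v_n\to F(\nu)$. Therefore
$$F(\nu)=v_r+\sum_{j\ge r}\frac{A_{j+1}L^2F}{j^2(j+1)}.$$
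Since $\mathbb P(J=j)=r^2(2j+1)/(j^2(j+1)^2)$, the right side is the mean of (8). ∎

### 3.4 The algorithm

For $p\in(0,1]$ put
$$\tilde F=F(\omega)+\big(\hat F-F(\omega)\big)/p.$$
This function of $y$ integrates to 1. By (7), we can choose the parameters so that $\tilde F\ge c_0/2$ for *every* outcome of the draws.

- If $\Lambda>0$, take $p=1$ and $r=\lceil C_1e^{2\Lambda s}\rceil$, where $C_1\ge1$ is large and independent of $s$. Then take $s$ large enough that $3r\le e^{(2\Lambda+\epsilon)s}$.
- If $\Lambda<0$, take $p=1/6$ and $r=1$. Then $|\tilde F-F(\omega)|\le Ce^{\Lambda s}$, so any large $s$ will do.

Thus $\tilde F$ is a random probability density. By Lemma 4, there is a constant $M$ such that $\tilde F(y)$ has an unbiased estimate $\zeta\in[-M,M]$. Producing $\zeta$ needs draws only from $\omega$, $\hat\nu_r$ and $\hat\nu_{J+1}$, and has expected cost $O(J)$.

A coin with heads probability $(M-\zeta)/(2M)$ has overall bias $q$, where
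$$2q=1-\tilde F(y)/M\le1-c_0/(2M).$$
Huber's linear Bernoulli factory [15] turns $q$-coins into a $2q$-coin, given that $2q\le1-\delta$, with $O(1/\delta)$ expected flips and operations. Complementing its output yields the coin in line 7 below.

The parameter $n$ may be $\infty$ when $\Lambda<0$, with $\infty-s=\infty$.

> **MV2**$(n)$
> 1. If $n<s$, return a draw from $\Psi^n\mu$ by the direct method
> 2. With probability $1-p$, return a draw from $\Psi^s\omega$ by the direct method
> 3. Draw $J$, and for $i=1,\dots,J+1$ let $X_i\leftarrow$ **MV2**$(n-s)$
> 4. Form $\hat\nu_r$ and $\hat\nu_{J+1}$, which determine $\tilde F$
> 5. Repeat
> 6. &emsp;Draw $Y\sim\omega$
> 7. &emsp;Draw $I\sim\mathsf{Bern}(\tilde F(Y)/M)$
> 8. Until $I=1$
> 9. Return $Y$

*Proof of Theorem 4.* If $\Lambda<0$, some iterate of $\Psi$ is a contraction of the complete space $\mathcal P$. So $\Psi$ has a unique fixed point, which is the target for $n=\infty$.

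Given $\tilde F$, lines 5–9 are acceptance/rejection for this density, with $M$ expected trials. Suppose the calls in line 3 return exact draws from their target $\nu$. By Lemma 5, the output then has density
$$(1-p)F(\omega)+p\,\mathbb E\tilde F=\mathbb E\hat F=F(\nu).$$
This is the density of $\Psi^s\nu$, so **MV2** is locally correct.

Each call makes at most $3rp$ recursive calls on average, and its own work has bounded mean. For $\Lambda>0$, the expected total cost is $O((3r)^{n/s})=O(e^{(2\Lambda+\epsilon)n})$. For $\Lambda<0$ we have $3rp=1/2$, so the expected number of calls is at most 2, even for $n=\infty$. In both cases the algorithm terminates almost surely, and the FTPS applies. ∎

*Proof of Theorem 2(a) and (b).* Take $\Psi=\Phi_h$, which is regular by Lemma 2. Theorem 4 applies with any nonzero $\Lambda>h\lambda$. Write $T=nh+t$ with $0\le t<h$, and supply the initial draws by **MV1**$(t)$. This gives the bounds for finite $T$.

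If $\lambda<0$, let $\mu_\infty$ be the fixed point of $\Psi$. Each $\Phi_t\mu_\infty$ is also a fixed point of $\Psi$, and so equals $\mu_\infty$. Hence $\mu_\infty$ is the unique stationary distribution. ∎

### 3.5 The lower bound

This is an information bound of the kind used for Bernoulli factories. Keep $\Psi=\Phi_h$, and write $\mathrm{KL}$ for relative entropy. It is bounded by the $\chi^2$ divergence. Since $H\ge c_0$ and $DH$ is bounded,
$$\mathrm{KL}(\Psi\nu\,\|\,\Psi\nu')\le C\|\nu-\nu'\|^2\qquad(\nu,\nu'\in\mathcal P). \tag{10}$$

*Proof of Theorem 2(c).* Suppose the algorithm requests at most $A$ draws on average for every initial distribution. Run it from $\Psi\nu$ and from $\Psi\nu'$. By Wald's identity and (10), the relative entropy between the two transcripts is at most $CA\|\nu-\nu'\|^2$. Pinsker's inequality then bounds the distance between the two output distributions by $C\sqrt A\,\|\nu-\nu'\|$.

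Let $t$ be the multiple of $h$ in $[T+h,T+2h)$. Flowing for the extra time $t-T-h$ multiplies distances by at most a constant. Hence
$$\|\Phi_t\nu-\Phi_t\nu'\|\le C\big(\sqrt A\,\|\nu-\nu'\|+e^{-\epsilon T}\big). \tag{11}$$

By (4), (6) and the mean value inequality, there are $\nu,\nu''\in\mathcal P$ with $\|D\Phi_t(\nu)(\nu''-\nu)\|\ge e^{\lambda t}/2$. Put $\delta=e^{-(\lambda+\epsilon/2)t}$ and $\nu'=\nu+\delta(\nu''-\nu)$. Taylor's theorem and Lemma 3, with $\Lambda=h(\lambda+\epsilon/8)$, give
$$\|\Phi_t\nu'-\Phi_t\nu\|\ge\tfrac12e^{-\epsilon t/2}-C_\epsilon e^{-3\epsilon t/4}.$$
For large $T$, the last term here and the last term of (11) are negligible compared with $e^{-\epsilon t/2}$. Since $\|\nu-\nu'\|\le2\delta$, it follows that $\sqrt A\ge c\,e^{-\epsilon t/2}/\delta=c\,e^{\lambda t}$. ∎

## 4 Examples

The condition $\lambda<0$ can be checked by standard entropy methods. Throughout this section $E$ is the torus.

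**Lemma 6.** *Suppose $\mu_\infty$ is stationary, $\alpha>0$, and*
$$\mathrm{KL}(\Phi_{t+h}\nu\,\|\,\mu_\infty)\le Ce^{-\alpha t}\,\mathrm{KL}(\Phi_h\nu\,\|\,\mu_\infty)$$
*for all $\nu\in\mathcal P$ and $t\ge0$. Then $\lambda<0$.*

*Proof.* Pinsker's inequality and (10) give
$$\|\Phi_{t+h}\nu-\mu_\infty\|\le Ce^{-\alpha t/2}\|\nu-\mu_\infty\|.$$
By (6), for some $n$ the operator $D\Psi^n(\mu_\infty)$ has norm at most $1/4$ on balanced measures. By continuity, $\Psi^n$ contracts a ball of $\mathcal P$ around $\mu_\infty$ by a factor $1/2$. That ball contains $\Phi_t(\mathcal P)$ for large $t$. Hence $\operatorname{Lip}(\Phi_t)$ decays exponentially. ∎

In both examples, $\mu_t$ has a smooth positive density for $t>0$. Write $\mathcal I(\nu\|\nu')=\int|\nabla\log(d\nu/d\nu')|^2\,d\nu$. We use the logarithmic Sobolev inequality
$$\mathrm{KL}(\nu\|\omega)\le\tfrac12\mathcal I(\nu\|\omega),$$
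which holds on the circle [28] and hence on the torus. If $\omega$ is replaced by a probability measure proportional to $e^{-V}\omega$, the inequality holds with an extra factor $e^{\sup V-\inf V}$ [13].

*Proof of Corollary 3(a).* We follow the convergence argument of [8, 24]. Let $\Gamma\nu$ be the probability measure proportional to $\exp(-2\int Q(\cdot,y)\,\nu(dy))\,\omega$. By Schauder's theorem $\Gamma$ has a fixed point $\mu_\infty$, and this is stationary for (1).

Put $\mathcal F(\nu)=\mathrm{KL}(\nu\|\omega)+\iint Q\,d\nu\,d\nu$. Expanding both sides shows that
$$\mathcal F(\nu')-\mathcal F(\nu)=\mathrm{KL}(\nu'\|\Gamma\nu)-\mathrm{KL}(\nu\|\Gamma\nu)+\iint Q\,d(\nu'-\nu)^{\otimes2}.$$
Let $\mathcal G=\mathcal F-\mathcal F(\mu_\infty)$. Taking $\nu'=\mu_\infty$ gives $\mathcal G(\nu)\le\mathrm{KL}(\nu\|\Gamma\nu)$. Taking $\nu=\mu_\infty$ and using Pinsker's inequality gives
$$\mathrm{KL}(\nu'\|\mu_\infty)\le\mathcal G(\nu')\le(1+2\sup|Q|)\,\mathrm{KL}(\nu'\|\mu_\infty).$$
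With $\alpha=e^{-4\sup|Q|}$, the Fokker–Planck equation yields
$$\frac{d}{dt}\mathcal G(\mu_t)=-\tfrac12\mathcal I(\mu_t\|\Gamma\mu_t)\le-\alpha\,\mathrm{KL}(\mu_t\|\Gamma\mu_t)\le-\alpha\,\mathcal G(\mu_t).$$
So Lemma 6 applies. ∎

*Proof of Corollary 3(b).* Here $\omega$ is stationary. With $a=|\int e^{ix}\mu_t(dx)|$, integration by parts gives
$$\frac d{dt}\mathrm{KL}(\mu_t\|\omega)=-\tfrac12\mathcal I(\mu_t\|\omega)+Ka^2.$$
Since $\int e^{u\cos x}\,d\omega\le e^{u^2/4}$, the variational formula for entropy gives $\mathrm{KL}(\mu_t\|\omega)\ge\sup_u(ua-u^2/4)=a^2$. The derivative is therefore at most $-(1-K)\,\mathrm{KL}(\mu_t\|\omega)$. For $K<1$, apply Lemma 6 and Theorem 2(b).

For $K>1$, start from $\mu=(1+\delta\cos x)\,\omega$, and put $a_k(t)=\int\cos(kx)\,\mu_t(dx)$. The solution stays symmetric, and Itô's formula gives
$$a_1'=\tfrac12\big(K(1-a_2)-1\big)a_1,\qquad a_1(0)=\delta/2.$$
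On bounded time intervals, $|a_2|\le\|\mu_t-\omega\|=O(\delta)$. Letting $\delta\to0$ gives $\operatorname{Lip}(\Phi_t)\ge\frac12e^{(K-1)t/2}$. Hence $2\lambda\ge K-1$, and Theorem 2(c) applies. ∎

## 5 Models of computation

We use exact real arithmetic. Unit cost is charged for elementary functions, for the inverse of $\ell$ (a Lambert function), and for uniform and normal variates.

The draws in **MV1** then cost $O(d)$. The variable $U$ is $\ell$ applied to a $\mathsf{Beta}(1,2d)$ variable. A draw $Z$ from $\psi_0$ is a uniform direction times a chi variable with $d$ or $d+2$ degrees of freedom, each with probability $1/2$. To obtain $\psi_\xi$, keep $Z$ with probability $\psi_\xi(Z)/(2\psi_0(Z))$ and otherwise negate it. This is the sign flip of the Barker proposal [21].

The constants $s$, $r$ and $M$ in **MV2** can be chosen from $d$, $B$, $C_0$, $\Lambda$ and $\epsilon$ alone. They are large, and we make no claim that **MV2** is practical. Its analysis needs a density bounded away from zero, which is why Theorem 2 is restricted to the torus. When $\lambda=0$, the theorem gives only subexponential cost. Noise whose covariance depends on the distribution is not treated.

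## 6 Appendix: Expected running time in high dimension

To prove Theorem 1(b), we replace line 4 of **MV1** by a signed branching estimate in the style of [12]. This estimate works only for short times, but its branching does not depend on $d$. Let $t\le1/(200B^2)$.

> **SG**$(t)$
> 1. Draw $I$ uniformly from $\{1,2,3,4\}$
> 2. If $I\le2$, draw $X\sim\mu$ and return $(X+\sqrt t\,G,\ 1)$
> 3. If $I=3$, return $(0,0)$
> 4. Draw $u\in(0,t)$ with density $1/(2\sqrt{tu})$
> 5. $(X,V_1)\leftarrow$ **SG**$(t-u)$ and $(Y,V_2)\leftarrow$ **SG**$(t-u)$
> 6. Write $b(X,Y)=ae$ with $a\ge0$ and $|e|=1$
> 7. Draw $Z$ with density $\sqrt{\pi/2}\,|e\cdot z|\,\varphi(z)$
> 8. Return $\big(X+\sqrt u\,Z,\ 16\sqrt{2t/\pi}\;a\operatorname{sgn}(e\cdot Z)\,V_1V_2\big)$

In line 7, the component along $e$ is a Rayleigh variable with a random sign, and the other components are standard normal.

**Lemma 7.** *The output $(Y,V)$ of **SG**$(t)$ satisfies $|V|\le1$ and $2\,\mathbb E[Vf(Y)]=\int f\,d\mu_t$ for bounded $f$. On average there are two calls and one draw from $\mu$.*

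*Proof.* Each call makes $1/2$ a recursive call and $1/2$ a draw from $\mu$ on average, which gives the counts. The bound on $V$ follows from $16B\sqrt{2t/\pi}\le1$.

Repeating the proof of Lemma 1 with $g(u,x)=\mathbb Ef(x+\sqrt u\,G)$ gives
$$\int f\,d\mu_t=\mathbb Ef(X_0+\sqrt t\,G)+\int_0^t\frac{du}{\sqrt u}\iint\mathbb E\big[f(x+\sqrt u\,G)\,b(x,y)\cdot G\big]\,\mu_{t-u}(dx)\,\mu_{t-u}(dy).$$
If the calls in line 5 have the claimed property, then lines 2 and 8 contribute exactly these two terms to $2\,\mathbb E[Vf(Y)]$.

Now argue as in the proof of the FTPS. Answer all calls at level $n$ by exact draws with weight $1/2$. By induction, the output then has the claimed property. Let $n\to\infty$, using almost sure termination and bounded convergence. ∎

*Proof of Theorem 1(b).* For $t\le1/(200B^2)$, run **MV1** with $2B$ in place of $B$ throughout. Replace line 4 by $(Y,V)\leftarrow$ **SG**$(t-U)$, and in line 5 use $\xi=2Vb(X,Y)$. Then $|\xi|\le2B$, and the mean of $\xi$ given $U$ and $X$ is the true drift. So Lemma 1 again gives local correctness.

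The calls to **MV1** now form a single chain, whose times are a renewal process. Apply (3) with $\gamma=64\pi dB^2$. The expected number of these calls in any time interval of length $1/\gamma$ is at most $e\sum_{n\ge0}4^{-n}<4$. Since $\gamma t<2d$, there are at most $8d$ such calls on average, and the FTPS shows that the output is exact. By Lemma 7, the run uses on average at most $8d$ draws from $\mu$ and $O(d^2)$ other operations.

For general $T>0$, split $[0,T]$ into $k=\lceil200B^2T\rceil$ equal pieces. Answer each request for an initial draw in one piece by running the sampler for the piece before it. The expected cost $c_j$ of $j$ pieces satisfies $c_j\le8d\,c_{j-1}+O(d^2)$, with $c_0=1$. Hence $c_k=O(d\,(8d)^k)$. ∎
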